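# Maximum likelihood is consistent after deleting as many terms as there are parameters

Claude

*Autonomous unpublished manuscript*

The likelihood of many parametric models is unbounded, and consistency has been restored for them one class at a time. This paper shows that a single remedy works in every model with $D$ real parameters that is definable in an o-minimal structure: omit the $D$ largest terms of the log-likelihood. The resulting estimator is strongly consistent whenever the true density has finite entropy, without any compactness, continuity or envelope condition. Its squared Hellinger error is $O(\log n/n)$ under a mild tail condition, and it is efficient at regular points. In general neither the number $D$ nor the rate can be improved.

Keywords: *unbounded likelihood, mixture models, VC classes, o-minimality, strong consistency*

## 1 Introduction

Maximum likelihood is the default way to fit a parametric model, yet in many standard models the estimator does not exist. In a normal mixture one component can collapse onto an observation and send the likelihood to infinity. Similar degeneracies occur in gamma and Student mixtures, in switching regressions, and in the three-parameter lognormal and Weibull families. Existence is not enough either: Ferguson [10] gave a continuous one-parameter family on a compact interval with an inconsistent MLE. The general theorems of Wald [25], Kiefer and Wolfowitz [13] and Wong and Shen [26] exclude such models through conditions on envelopes or brackets.

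Three repairs have been studied for particular classes of models.

- One can restrict the parameters, see Hathaway [11] and Tanaka and Takemura [21].
- One can add a penalty, see Chen et al. [6, 8], Chen and Tan [7], Tanaka [20] and the review of Chen [5].
- One can omit the offending terms. This was done by Smith [18] for threshold models, by Podgórski and Wallin [16] for location families with a pole, and by Seo and Kim [14, 17] for normal mixtures. The $k$-deleted likelihood used below is Seo and Kim's.

Alexandrovich [1] closed a gap in [7] by using that ellipsoids form a VC class, at the price of a penalty of weight $\sqrt{n\log\log n}$. He suggested that the approach extends to other mixtures.

The current paper shows that a VC property alone confines the failure of the likelihood to a *fixed* number of observations, and that for models given by a formula this number is at most the number of parameters. To my knowledge no such result was available outside special families. The closest general result concerns a different method. The $\rho$-estimators of Baraud, Birgé and Sart [3, 4] replace the logarithm by a bounded function and solve a min-max problem over pairs of densities. They attain the rate $\log n/n$ on VC-subgraph classes, need no entropy condition and are robust. The new point here is that the likelihood itself attains this rate once $D$ terms are removed.

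Section 2 states the main theorem. Section 3 proves the underlying likelihood ratio inequality. Section 4 deduces the main theorem and a general result on penalties. Section 5 treats Markov chains, and Section 6 shows sharpness.

## 2 Main result and outline of the proof

Let $f_\theta$, $\theta\in\Theta$, be finite-valued probability densities with respect to a $\sigma$-finite measure $\nu$ on a Polish space $\mathcal Y$. All classes of sets or functions are indexed, in a jointly Borel way, by Borel subsets of Polish spaces. Suprema are then universally measurable, and the usual theorems on VC classes apply.

**Definition 1.** Let $\mathcal C$ be a class of subsets of $\mathcal X$. For $\xi\in\mathcal X^N$ put $C|_\xi:=(1_C(\xi_i))_{i\le N}$ and $S(\xi:\mathcal C):=\#\{C|_\xi: C\in\mathcal C\}$. The class has *exponent* $D\in\{1,2,\dots\}$, with constant $A\ge2$, if
$$S(\xi:\mathcal C)\le AN^D\quad\text{for all }N\ge1,\ \xi\in\mathcal X^N.$$
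A class of functions has exponent $D$ if the class of its subgraphs $\{(y,u):u<f(y)\}$ does.

By Sauer's lemma every VC-subgraph class has an exponent. For models given by a formula it can be taken to be the number of parameters. The following result is due to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski, see [2, Theorem 1.1]. Onshuus and Quiroz [15] used bounds of this kind to estimate metric entropies.

**Theorem 1.** *If $\Theta\subset\mathbb R^D$, $\mathcal Y\subset\mathbb R^d$ and $(\theta,y)\mapsto f_\theta(y)$ is definable in an o-minimal expansion of the real field, then $\{f_\theta\}$ has exponent $D$.*

By [19, 22], one such expansion defines all functions built in finitely many steps from algebraic operations, case distinctions by inequalities, $\exp$, $\log$, the gamma function on $(0,\infty)$ and the normal distribution function. This covers the examples in the first paragraph of the introduction, as well as mixtures of experts and densities parametrized by sigmoid or ReLU networks of fixed size. The measure $\nu$ is arbitrary. Regression is therefore included, by taking the unknown law of the covariate as a factor of $\nu$.

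For $a_1,\dots,a_n\in[-\infty,\infty)$ and $k<n$ let
$$T_k(a_i):=\min_{|J|=k}\sum_{i\notin J}a_i$$
be the sum without its $k$ largest terms. Let $Y_1,Y_2,\dots$ be i.i.d. with density $f_0$, and put
$$L_n(\theta):=\sum_{i=1}^n\log f_\theta(Y_i),\qquad L_n^{(k)}(\theta):=T_k(\log f_\theta(Y_i)).$$
Which observations are deleted depends on $\theta$. A *$k$-deleted MLE* with tolerance $\eta_n\ge0$ is a statistic $\hat\theta_n$ with
$$L_n^{(k)}(\hat\theta_n)\ge\sup_\theta L_n^{(k)}(\theta)-\eta_n .$$
We further write
$$L_n^0:=\sum_{i=1}^n\log f_0(Y_i),\qquad B_n:=\max_{i\le n}|\log f_0(Y_i)|,\qquad h^2(\theta):=1-\int\sqrt{f_\theta f_0}\,d\nu .$$

An interior point $\theta_0$ of $\Theta\subset\mathbb R^D$ with $f_{\theta_0}=f_0$ is called *regular* if the following classical conditions hold.

- $h(\theta_m)\to0$ implies $\theta_m\to\theta_0$, possibly after replacing $\theta_m$ by a parameter with the same density.
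- On a ball $U$ around $\theta_0$, the function $\ell_\theta=\log f_\theta(Y_1)$ is a.s. twice continuously differentiable, and $\mathbb E\sup_U(|\nabla\ell_\theta|^2+\|\nabla^2\ell_\theta\|)<\infty$.
- $\mathbb E\nabla\ell_{\theta_0}=0$, and $I:=\operatorname{Cov}\nabla\ell_{\theta_0}=-\mathbb E\nabla^2\ell_{\theta_0}$ is positive definite.

**Theorem 2.** *Let $\{f_\theta\}$ have exponent $D$ and fix $k\ge D$. Then $\sup_\theta L_n^{(k)}(\theta)<\infty$ a.s. for every $n>k$. Assume $\mathbb E|\log f_0(Y_1)|<\infty$ and $\eta_n=o(n)$.*

*(a) If $f_0=f_{\theta_0}$ for some $\theta_0$, then a.s., for all large $n$,*
$$h^2(\hat\theta_n)\le\frac{(D+5)\log n+kB_n+\eta_n}{n-k},\tag{1}$$
*and the right side tends to zero. It is $O(\log n/n)$ if $\eta_n=O(\log n)$ and $\int(f_0^{1+\gamma}+f_0^{1-\gamma})\,d\nu<\infty$ for some $\gamma\in(0,1)$.*

*(b) Whether or not $f_0$ is in the model, a.s. every weak limit point $Q$ of the fitted distributions satisfies $\mathrm{KL}(f_0\|Q)\le\inf_\theta\mathrm{KL}(f_0\|f_\theta)$.*

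*(c) If $\theta_0$ is regular and $\eta_n\to0$, then, for a suitable representative of $\hat\theta_n$,*
$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,I^{-1}),\qquad 2\big(L_n^{(k)}(\hat\theta_n)-L_n^{(k)}(\theta_0)\big)\Rightarrow\chi^2_D .$$

The proof has three steps.

1. Let $g$ be a likelihood ratio. Then $M^{-n}\prod_i(g(Y_i)\wedge M)$ is the conditional probability that $n$ random points fall into the subgraph of $g$. A covering inequality for VC classes gives $\mathbb E\sup_g\prod_i(g(Y_i)\wedge M)\le c\,(nM)^D$.

2. Take $M$ near the $(D+1)$-th largest value of $g(Y_i)$. The truncated product is then about $M^D$ times the product without its $D$ largest factors. Deleting $D$ factors thus cancels the dependence on $M$.

3. Apply the resulting inequality to normalized powers of the likelihood ratios.

## 3 Approach based on a covering inequality for VC classes

We need the one-inclusion prediction theorem of Haussler, Littlestone and Warmuth [12].

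**Theorem 3.** *Let $\mathcal C$ be a class of VC dimension at most $V$ on a finite set $\mathcal X$, and let $N\ge1$. There are sets $H(\xi,W)\subset\mathcal X$, for $\xi\in\mathcal X^N$ and $W\in\{0,1\}^N$, such that for every probability $Q$, every $C\in\mathcal C$ and $\xi\sim Q^N$,*
$$\mathbb E\,Q\big(C\,\triangle\,H(\xi,C|_\xi)\big)\le \frac{2V}{N+1}.$$

Let $Z_1,\dots,Z_n$ be independent with laws $Q_1,\dots,Q_n$ on $\mathcal X$, and let $Q=n^{-1}\sum_i Q_i$. For a class $\mathcal R$ of sets put $a_j(\mathcal R):=Q^j(\bigcup_{R\in\mathcal R}R^j)$. For $j=0$ this is $1$ if $\mathcal R\neq\emptyset$ and $0$ otherwise. Expanding $(\sum_i Q_i)^j$ and using symmetry gives
$$\sum_{|J|=j}\mathbb P\big(\text{some }R\in\mathcal R\text{ contains all }Z_i,\ i\in J\big)\le\frac{n^j}{j!}\,a_j(\mathcal R).\tag{2}$$

The next lemma is symmetrization with a long second sample, a device found in Devroye [9].

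**Lemma 4.** *Let $\mathcal X$ be finite, $0<\delta\le1$, and $Q(R)\le\delta$ for all $R\in\mathcal R$. Put $N_j=j+\lceil j(j+1)/\delta\rceil$ and let $\zeta\sim Q^{N_j}$. Then*
$$a_j(\mathcal R)\le 2e\,\delta^j\,\mathbb E\,S(\zeta:\mathcal R).$$

*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and $N'=N_j-j$. If some $R$ contains $\zeta_1,\dots,\zeta_j$, choose one as a function of these points. A binomial variable is at most its mean rounded up with probability at least $1/2$. Hence, with probability at least $a_j(\mathcal R)/2$, some pattern $R|_\zeta$ has ones in the first $j$ places and at most $s:=N'\delta+j+1$ ones in total.

Permute the coordinates of $\zeta$ at random, which preserves its law. A given pattern with at most $s$ ones then begins with $j$ ones with probability at most
$$(s/N_j)^j\le\delta^j(1+1/j)^j\le e\,\delta^j .$$
Summing over the patterns proves the claim. □

Applied with $j=n$, the lemma would give a factor $n^{2D}$. The right factor $n^D$ is obtained by applying it only to the few points that a prediction of the set misses.

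**Theorem 5.** *Let $\mathcal C$ have exponent $D$ with constant $A$, let $0<\varepsilon\le1$, and suppose $Q(C)\le\varepsilon$ for all $C\in\mathcal C$. Then*
$$\mathbb P\big(\text{some }C\in\mathcal C\text{ contains }Z_1,\dots,Z_n\big)\le c_1\,(n/\varepsilon)^D\,\varepsilon^n,\tag{3}$$
*where $c_1\ge1$ depends only on $A$ and $D$.*

*Proof.* Denote the probability by $p$. The VC dimension of $\mathcal C$ is at most the largest integer $V$ with $2^V\le AV^D$.

First let $\mathcal X$ be finite. Put $\delta=\varepsilon/n$ and $N=\lceil4V/\delta\rceil$, and draw $\xi\sim Q^N$ independently of the $Z_i$. For $W\in\{0,1\}^N$ write $H_W=H(\xi,W)$ and
$$\mathcal R_W:=\{C\setminus H_W:\ C\in\mathcal C,\ C|_\xi=W,\ Q(C\triangle H_W)\le\delta\}.$$

On the event in (3), choose a covering set $C$ as a function of the $Z_i$, and let $W=C|_\xi$. By Theorem 3 and Markov's inequality, $Q(C\triangle H_W)\le\delta$ with conditional probability at least $1/2$. In that case all the $Z_i$ outside $H_W$ lie in one member of $\mathcal R_W$. Therefore
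$$\frac p2\le\mathbb E\sum_W\sum_{J\subset\{1,\dots,n\}}\ \prod_{i\notin J}Q_i(H_W)\cdot\mathbb P\big(\text{some }R\in\mathcal R_W\text{ contains all }Z_i,\ i\in J\ \big|\ \xi\big).\tag{4}$$

If $\mathcal R_W\ne\emptyset$, then $\sum_iQ_i(H_W)\le n(\varepsilon+\delta)=(n+1)\varepsilon$. For $|J|=j$, the inequality $x\le e^{x-1}$ with $x=Q_i(H_W)/\varepsilon$ gives
$$\prod_{i\notin J}Q_i(H_W)\le\varepsilon^{n-j}e^{j+1}.$$

The classes $\mathcal R_W$ arise from disjoint parts of $\mathcal C$, which are distinguished by their patterns on $\xi$. So for every $\zeta\in\mathcal X^{N_j}$,
$$\sum_WS(\zeta:\mathcal R_W)\le S\big((\xi,\zeta):\mathcal C\big)\le A(N+N_j)^D.$$
Lemma 4 now yields $\sum_Wa_j(\mathcal R_W)\le2e\,\delta^jA(N+N_j)^D$. Inserting these bounds and (2) into (4), and using $n\delta=\varepsilon$, we obtain
$$p\le4e^2A\,\varepsilon^n\sum_{j\ge0}\frac{e^j}{j!}(N+N_j)^D .$$
Since $N+N_j\le(4V+j^2+2j+2)\,n/\varepsilon$, this is (3) with
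$$c_1=4e^2A\sum_{j\ge0}\frac{e^j}{j!}(4V+j^2+2j+2)^D .$$

For general $\mathcal X$ we may assume $\varepsilon<1$. Fix $\varepsilon'\in(\varepsilon,1)$, and let $\hat Q_1,\dots,\hat Q_n$ be the empirical measures of independent samples of size $m$ from $Q_1,\dots,Q_n$. Then
$$p=\mathbb E\,(\hat Q_1\otimes\dots\otimes\hat Q_n)\Big(\bigcup_{C\in\mathcal C}C^n\Big).$$
VC classes are Glivenko–Cantelli [23], so $\sup_Cn^{-1}\sum_i\hat Q_i(C)\le\varepsilon'$ with probability tending to one as $m\to\infty$. On this event the finite case applies to the $\hat Q_i$. Let $m\to\infty$ and then $\varepsilon'\downarrow\varepsilon$. □

In the next two statements $Y_1,\dots,Y_n$ need only be independent. The class $\mathcal G$ consists of nonnegative functions, has exponent $D$ with constant $A$, and satisfies
$$\frac1n\sum_{i=1}^n\mathbb E\,g(Y_i)\le1\quad\text{for all }g\in\mathcal G.\tag{5}$$

**Corollary 6.** *For every $M\ge1$,*
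$$\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^n\big(g(Y_i)\wedge M\big)\le c_1(nM)^D.$$

*Proof.* Let $U_1,\dots,U_n$ be uniform on $(0,M)$, independent of each other and of the $Y_i$, and put $Z_i=(Y_i,U_i)$. By (5), each subgraph has $Q$-measure at most $1/M$. Given the $Y_i$, the subgraph of $g$ contains all $Z_i$ with probability $M^{-n}\prod_i(g(Y_i)\wedge M)$. The conditional probability that some subgraph does so is at least the supremum of these numbers. Apply (3) with $\varepsilon=1/M$. □

**Remark 1.** The exponent and the constant of $\mathcal G$ are inherited by its subclasses, by the functions $wg^\alpha$, and by the sets $\{g>w\}$ and their indicators. Here $w\ge0$ is any fixed function and $\alpha>0$. Indeed, each membership question for these classes is either independent of $g$ or equivalent to one membership question for the subgraph of $g$.

**Theorem 7.** *There is a constant $c_2$, depending only on $A$ and $D$, such that for all $n>k\ge D$ and $s\ge1$,*
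$$\mathbb P\Big(\sup_{g\in\mathcal G}T_k(\log g(Y_i))>s\Big)\le c_2\,n^D(s+\log n)\,e^{-s}.\tag{6}$$

*Proof.* If $T_k>0$, then the $k+1$ largest terms are positive and $T_D\ge T_k$. So we may take $k=D$.

Let $m(g)$ be the $(D+1)$-th largest of the values $g(Y_i)$. If $T_D(\log g(Y_i))>s$, then $m(g)>1$. Put $l^*=\lceil(s+\log n)/\log2\rceil$, so that $l^*\le3(s+\log n)$.

Suppose first that $2^{l-1}<m(g)\le2^l$ with $1\le l\le l^*$. Truncation at $2^l$ leaves the $n-D$ smallest values unchanged and keeps the other $D$ above $2^{l-1}$. Hence
$$\prod_{i=1}^n\big(g(Y_i)\wedge2^l\big)>2^{(l-1)D}e^s .$$
By Corollary 6 and Markov's inequality, such a $g$ exists with probability at most
$$c_1(n2^l)^D\,2^{-(l-1)D}e^{-s}=c_12^Dn^De^{-s}.$$
This bound does not depend on $l$.

Suppose next that $m(g)>M:=2^{l^*}\ge ne^s$. Then the set $\{g>M\}$ contains $D+1$ observations, and by (5) its average probability is at most $1/M$. By (2), and by Theorem 5 for $D+1$ i.i.d. points, such a $g$ exists with probability at most
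$$\frac{n^{D+1}}{(D+1)!}\,c_1\big((D+1)M\big)^DM^{-D-1}\le c_1e^{D+1}n^De^{-s}.$$
Adding the $l^*+1$ bounds gives (6). □

**Remark 2.** For $g=f_\theta/f_0$, Theorem 7 bounds the maximal log-likelihood ratio, without its $D$ largest terms, by
$$D\log n+\log\log n+O_P(1),$$
uniformly in the true density $f_0$. No regularity or entropy condition is involved.

## 4 Consistency, efficiency and penalization

We return to i.i.d. observations. For $0<\alpha<1$ let
$$\Delta_\alpha(\theta):=-\frac1\alpha\log\int f_\theta^\alpha f_0^{1-\alpha}\,d\nu .$$
This is the Rényi divergence of order $1-\alpha$ of $f_0$ from $f_\theta$, and $\Delta_{1/2}\ge2h^2$.

**Corollary 8.** *Let $\{f_\theta\}$ have exponent $D$, and fix $k\ge D$ and $\alpha\in(0,1)$. Then a.s., for all large $n$ and simultaneously for all $\theta$,*
$$L_n^{(k)}(\theta)-L_n^0\le-(n-k)\big(\Delta_\alpha(\theta)\wedge n\big)+\frac{D+5}{\alpha}\log n+kB_n .\tag{7}$$

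*Proof.* Put $r_\theta=(f_\theta/f_0)1_{\{f_0>0\}}$ and $\Lambda_n(\theta)=T_k(\log r_\theta(Y_i))$. In the minimum defining $L_n^{(k)}(\theta)$, take for $J$ the indices of the $k$ largest ratios. This gives
$$L_n^{(k)}(\theta)-L_n^0\le\Lambda_n(\theta)+kB_n.\tag{8}$$

For $\rho\ge0$, the class $\{e^{\alpha\rho}r_\theta^\alpha:\Delta_\alpha(\theta)\ge\rho\}$ satisfies (5). By Remark 1 it has the same exponent and constant as the model. Apply (6) with $s=(D+4)\log n$ to the $n^2+1$ values $\rho=0,1/n,\dots,n$. The total exceptional probability is $O(n^{-2}\log n)$. By the Borel–Cantelli lemma, a.s. for all large $n$ and all these $\rho$,
$$\Delta_\alpha(\theta)\ge\rho\quad\Longrightarrow\quad\alpha\Lambda_n(\theta)+\alpha(n-k)\rho\le(D+4)\log n .$$
Choose the largest admissible $\rho$, which is at least $(\Delta_\alpha(\theta)\wedge n)-1/n$, and use (8). □

*Proof of Theorem 2.* Finiteness of the supremum follows from (8) and from (6) with $s\to\infty$. Integrability of $\log f_0(Y_1)$ gives $B_n=o(n)$ a.s.

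(a) We have $L_n^{(k)}(\hat\theta_n)\ge L_n^{(k)}(\theta_0)-\eta_n\ge L_n^0-kB_n-\eta_n$. Combining this with (7) for $\alpha=1/2$ gives (1). Under the additional condition, $|\log f_0(Y_1)|$ has an exponential moment, so $B_n=O(\log n)$ a.s.

(b) Let $\kappa=\inf_\theta\mathrm{KL}(f_0\|f_\theta)$, which we may assume finite. If $\mathrm{KL}(f_0\|f_\theta)<\infty$, then $\log f_\theta(Y_1)$ is integrable. The deleted terms are then $o(n)$, and
$$n^{-1}\big(L_n^{(k)}(\theta)-L_n^0\big)\to-\mathrm{KL}(f_0\|f_\theta)\quad\text{a.s.}$$
Use this along a minimizing sequence of parameters. By (7), a.s. $\limsup_n\Delta_\alpha(\hat\theta_n)\le\kappa$ for $\alpha=1/2,1/3,\dots$. Rényi divergences are weakly lower semicontinuous, and they increase to the Kullback–Leibler divergence as the order increases to one [24]. The claim follows.

(c) By (a), a representative of $\hat\theta_n$ converges to $\theta_0$. On $U$ the deleted part
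$$L_n(\theta)-L_n^{(k)}(\theta)=\max_{|J|=k}\sum_{i\in J}\log f_\theta(Y_i)$$
is Lipschitz with constant $k\max_i\sup_U|\nabla\log f_\theta(Y_i)|$. By square integrability this constant is $o_P(\sqrt n)$.

Let $G_n=n^{-1/2}\nabla L_n(\theta_0)$. For any random $u=o_P(\sqrt n)$, Taylor's formula and the uniform law of large numbers for the Hessian give
$$L_n^{(k)}(\theta_0+u/\sqrt n)-L_n^{(k)}(\theta_0)=u^{\mathsf T}G_n-\tfrac12u^{\mathsf T}Iu+o_P(1+|u|^2).\tag{9}$$
Comparing $\hat u=\sqrt n(\hat\theta_n-\theta_0)$ with $u=I^{-1}G_n$ yields
$$(\hat u-I^{-1}G_n)^{\mathsf T}I(\hat u-I^{-1}G_n)\le o_P(1+|\hat u|^2).$$
Thus $\hat u=I^{-1}G_n+o_P(1)$. Both limits follow from (9) and the central limit theorem. □

The same inequality explains the other two repairs. A penalty or a constraint only has to pay for $D$ observations.

**Corollary 9.** *Let $\{f_\theta\}$ have exponent $D$, let $f_0=f_{\theta_0}$, and assume $\mathbb E|\log f_0(Y_1)|<\infty$. Let $p_n:\Theta\to[-\infty,\infty)$ be a possibly data-dependent penalty with $p_n(\theta_0)$ finite and*
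$$p_n(\theta)+D\max_{i\le n}\log^+f_\theta(Y_i)\le p_n(\theta_0)+\eta_n\quad\text{for all }\theta,\tag{10}$$
*where $\eta_n=o(n)$ a.s. Then every estimator at which $L_n+p_n$ is at least as large as at $\theta_0$ satisfies (1) with $k=D$, and is strongly consistent.*

*Proof.* At such a point $\theta$, (10) gives
$$L_n^{(D)}(\theta)\ge L_n(\theta)-D\max_i\log^+f_\theta(Y_i)\ge L_n^0-\eta_n .$$
Apply (7) with $\alpha=1/2$. □

**Remark 3.** For normal mixtures in $\mathbb R^d$ we have $f_\theta\le\max_j|\Sigma_j|^{-1/2}$. Let $p_n=\sum_j\tilde p_n(\Sigma_j)$, with $\sup\tilde p_n^+=o(n)$ and $p_n(\theta_0)=o(n)$. Considering the smallest determinant shows that (10) holds if
$$\tilde p_n(\Sigma)\le\tfrac D2\log|\Sigma|\quad\text{for }|\Sigma|<cn^{-2d}.$$
A constant therefore replaces both the weight $\frac34\sqrt{n\log\log n}$ of [1] and the weight $4(\log n)^2$ of [7]. In particular, Chen and Tan's original condition C3 is sufficient.

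**Remark 4.** For mixtures of $K$ gamma distributions take $\nu(dy)=dy/y$. By Stirling's inequality, a component of shape $a$ has density at most $a^ae^{-a}/\Gamma(a)\le\sqrt{a/2\pi}$. The fixed penalty $-\frac{3K-1}2\log^+\max_ja_j$ thus gives $h^2=O(\log n/n)$ a.s., with no restriction on the scales.

## 5 Dependent observations

A fixed number of deletions also suffices for time series models, such as mixture and threshold autoregressions. No mixing condition is required.

Let $\nu$ now be a probability measure, let $(Y_i)_{i\in\mathbb Z}$ be stationary and ergodic, and put $Z_i=(Y_{i-r},\dots,Y_i)$. Let each $f_\theta:\mathcal Y^{r+1}\to[0,\infty)$ be a density in its last argument, and let $f_0=f_{\theta_0}$ be the conditional density of $Y_i$ given the past. Define
$$L_n^{(k)}(\theta)=T_k(\log f_\theta(Z_i)),\qquad h^2(\theta)=1-\mathbb E\sqrt{f_\theta(Z_1)/f_0(Z_1)} .$$
Here $h^2$ is the mean squared Hellinger distance between the transition densities.

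**Theorem 10.** *If $\{f_\theta\}$ has exponent $D$, $\mathbb E|\log f_0(Z_1)|<\infty$, $k\ge(r+1)D$ is fixed and $\eta_n=o(n)$, then $h^2(\hat\theta_n)\to0$ a.s.*

*Proof.* Fix $\delta\in(0,1)$. Choose $b\ge0$ with $\mathbb E(\log f_0(Z_1)-b)^+<\delta$, and put $\gamma=\delta e^{-b(r+1)}$. We first show that every class $\mathcal G$ of nonnegative functions with exponent $D$ and $\int g\,d\nu^{r+1}\le\gamma$ satisfies
$$\sup_{g\in\mathcal G}T_k(\log^+g(Z_i))\le3(r+1)\delta n\quad\text{a.s. for all large }n.\tag{11}$$

By the ergodic theorem, the event
$$\Omega_n=\Big\{\sum_{t=1-r}^n(\log f_0(Z_t)-b)^+\le\delta n\Big\}$$
occurs a.s. for all large $n$.

Let $J\subset\{1,\dots,n\}$ lie in one residue class modulo $r+1$, with $j=|J|>D$, and let $J^*=\bigcup_{i\in J}\{i-r,\dots,i\}$. Let $\mathbb P_J$ be the law of the process in which $Y_t$ is drawn afresh from $\nu$ at the times $t\in J^*$, all other transitions being unchanged. Under $\mathbb P_J$ the $Z_i$, $i\in J$, are i.i.d. with law $\nu^{r+1}$. On $\Omega_n$,
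$$\frac{d\mathbb P}{d\mathbb P_J}=\prod_{t\in J^*}f_0(Z_t)\le e^{\delta n}(\delta/\gamma)^j .$$

Apply Theorem 7 under $\mathbb P_J$ to the functions $g/\gamma$, with $s=3\delta n+(j-D)\log(1/\gamma)$. For large $n$ this gives
$$\mathbb P\Big(\Omega_n,\ \sup_gT_D\big(\log g(Z_i),\,i\in J\big)>3\delta n\Big)\le c\,n^{D+1}e^{-2\delta n}\delta^j,$$
with $c$ independent of $n$ and $J$. Since $\sum_J\delta^{|J|}\le(1+\delta)^n\le e^{\delta n}$, a.s. none of these events occurs for large $n$.

Given $g$, take in each residue class the set $J$ of indices with $g(Z_i)>1$. Deleting at most $D$ of its terms leaves a sum of at most $3\delta n$. This proves (11).

Now fix $\rho>0$ and put $M=1/\gamma$. Bounded VC-subgraph classes are totally bounded in $L^1$ [23, Theorem 2.6.7]. Hence $\{f_\theta\wedge M:h^2(\theta)\ge\rho\}$ contains a finite $\gamma^2\delta^2$-net $\Phi$ in $L^1(\nu^{r+1})$. If $f_\theta\wedge M$ is within this distance of $\phi\in\Phi$, then pointwise
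$$\log f_\theta\le\log(\phi+\delta)+\log^+g_{\theta,\phi}+\log^+(f_\theta/M),\qquad g_{\theta,\phi}:=\frac M\delta\,1_{\{f_\theta\wedge M>\phi+\delta\}} .$$
Both $g_{\theta,\phi}$ and $f_\theta/M$ have integral at most $\gamma$, the former by Markov's inequality. So (11) applies to both, for each of the finitely many $\phi$.

The first two terms on the right are uniformly bounded, so omitting any $k$ of their values changes their sums by $O(1)$. We omit the indices at which the third term is largest. By (11) and the ergodic theorem,
$$\limsup_n\ \sup_{h^2(\theta)\ge\rho}\frac{L_n^{(k)}(\theta)}n\le\max_{\phi\in\Phi}\mathbb E\log(\phi(Z_1)+\delta)+6(r+1)\delta .$$
From $\log x\le2(\sqrt x-1)$, $\sqrt{\phi+\delta}\le\sqrt\phi+\sqrt\delta$ and $\mathbb Ef_0(Z_1)^{-1/2}\le1$ we get
$$\mathbb E\log(\phi(Z_1)+\delta)\le\mathbb E\log f_0(Z_1)-2\rho+2\sqrt\delta .$$
On the other hand, $n^{-1}L_n^{(k)}(\theta_0)\to\mathbb E\log f_0(Z_1)$ a.s. Taking $\delta$ small shows that $h^2(\hat\theta_n)<\rho$ for all large $n$. □

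**Remark 5.** Lebesgue measure on $\mathbb R^d$ is also allowed if $\mathbb E\log(1+|Y_1|)<\infty$. Divide all densities by a probability density proportional to $(1+|y|)^{-d-1}$. This changes $L_n^{(k)}$ by a term free of $\theta$ plus a term that is uniformly $o(n)$.

## 6 Sharpness

The first example below follows the idea of Ferguson [10].

**Proposition 11.** *There are models, definable in the real exponential field, with the following properties.*

*(a) The model has $D$ parameters and $f_0=1$ on $[0,1]$. For each $k<D$, every $k$-deleted MLE with $\eta_n=o(n)$ is a.s. inconsistent.*

*(b) The model has $D$ parameters and $f_0=1$ on $[0,1]$. For each fixed $k$ and $\eta_n=o(\log n)$,*
$$\sup_\theta L_n^{(k)}(\theta)\ge(D-o_P(1))\log n,\qquad h^2(\hat\theta_n)\ge\Big(\frac D2-o_P(1)\Big)\frac{\log n}n .$$

*(c) The model has one parameter and $\mathbb E|\log f_0(Y_1)|=\infty$. For each fixed $k$, every $k$-deleted MLE with $\eta_n=o(n)$ is a.s. inconsistent.*

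*Proof.* Each model consists of the true Lebesgue density $f_0$, with parameter $0$, and the densities described below. For (a) and (b) let $\theta_j\in I_j:=(\frac{j-1}D,\frac{2j-1}{2D})$ for $j\le D$, and put
$$w=\exp(-\theta_1^{-2}),\qquad E_\theta=\bigcup_{j=1}^D[\theta_j,\theta_j+w].$$
The union is disjoint and has length $Dw<1/2$.

(a) Let $f_\theta=\frac12+\frac1{2Dw}1_{E_\theta}$. Since $f_\theta=f_0/2$ on a set of probability at least $1/2$, we have $h^2(\theta)>1/50$.

Take for $\theta_j$ the smallest observation in $I_j$. A.s. for large $n$ this is possible and $\theta_1\le2\log n/n$. At least $D$ observations lie in $E_\theta$, so
$$L_n^{(k)}(\theta)\ge\theta_1^{-2}-\log(2D)-n\log2 .$$
This grows faster than $n$, while $L_n^{(k)}(0)=0$. Hence $\hat\theta_n\neq0$ eventually.

(b) Let $f_\theta$ be uniform on $[0,1]\setminus E_\theta$. Fix $\varepsilon\in(0,1/2)$ and put $w_n=(1-\varepsilon)\log n/n$. The values of $\theta_1$ with $(1-2\varepsilon)\log n/n\le w\le w_n$ form an interval of length of order $(\log n)^{-3/2}$. For large $n$, this interval and each of $I_2,\dots,I_D$ contain the left endpoints of at least $n/(\log n)^3$ disjoint intervals of length $w_n$.

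Each of these is free of observations with probability $(1-w_n)^n\sim n^{\varepsilon-1}$, and within each group these events are negatively correlated. By Chebyshev's inequality, each of the $D$ groups contains an empty interval with probability tending to one. The corresponding $\theta$ has
$$L_n^{(k)}(\theta)=-(n-k)\log(1-Dw)\ge\frac{n-k}n(1-2\varepsilon)D\log n .$$
This proves the first claim. The second follows because $L_n^{(k)}(\theta)\le-2(n-k)\log(1-h^2(\theta))$ for every $\theta$.

(c) On $(e,\infty)$ let
$$f_0(y)=\frac1{2y(\log y)^{3/2}},\qquad f_\theta=\frac12f_0+\frac1{2\sqrt\theta}1_{[\theta,\theta+\sqrt\theta]}\quad(\theta\ge e^4).$$
The interval $(e,e^4)$ has probability $1/2$, so again $h^2(\theta)>1/50$.

All densities are at most one, hence $L_n^{(k)}(\theta)\ge L_n(\theta)$. Deleting the first $k$ observations shows $L_n^{(k)}(0)\le L_n^0+O(1)$ a.s. For $\theta=\max_iY_i$ we obtain
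$$L_n^{(k)}(\theta)-L_n^{(k)}(0)\ge\tfrac12\log\theta-n\log2-O(1).$$
Since $\mathbb P(\log Y_1>t)=t^{-1/2}$ for $t\ge1$, a.s. $\log\theta>n^{3/2}$ for large $n$. Hence $\hat\theta_n\ne0$ eventually. □

## 7 Conclusion

In a definable model with $D$ parameters and a true density of finite entropy, maximum likelihood can fail only through the $D$ largest terms of the log-likelihood. Deleting them gives a strongly consistent estimator, which loses no efficiency at regular points. Penalties and constraints succeed as soon as they control these terms. By Proposition 11, the number of deletions, the exponent $D$ in (6) and the rate $\log n/n$ are optimal in general, and the entropy condition cannot be dropped.

Particular models may need fewer deletions, and I do not know whether the factor $r+1$ in Theorem 10 is necessary. The computation of the maximizer has not been addressed here.
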